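# Four Neurons per Layer Make Multi-Neuron Relaxation Doubly Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

The most precise layer-wise relaxation of a ReLU network passes a polytope through the network and takes a convex hull after each layer. In a narrow network this polytope has low dimension, which suggests that the method is affordable. We determine how large it can become. After $L$ layers, the worst-case number of facets is $\Theta(L)$ at width two, $2^{\Theta(L)}$ at width three, and $2^{2^{\Theta(L)}}$ at every fixed width from four on. The lower bounds need only one input and one unstable neuron per layer. By contrast, the convex hull of the true output set has $2^{O(L)}$ facets at every fixed width. We further prove that deciding whether the relaxation certifies a width-three network is PSPACE-complete, although exact certification is in coNP.

## 1 Introduction

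Certifying a neural network means bounding its outputs over a set of inputs. Doing so exactly is coNP-complete (Katz et al., 2017; Sälzer & Lange, 2021), so practical verifiers use convex relaxations. Multi-neuron relaxations (Singh et al., 2019; Müller et al., 2022) gain precision by describing several neurons with one polytope.

**Multi-neuron relaxation at bounded width** Mao et al. (2024) introduce the output-only relaxation $\mathbb M^o_k$, which computes the convex hull of the output of each layer in a network of width $k$. They also introduce $\mathbb M_k$, which treats $k$ unstable neurons per layer jointly with the input of that layer. They suggest that narrow networks with few unstable neurons per layer should be much cheaper to certify, and they leave the cost of both relaxations undetermined.

That paper also asserts that ReLU networks map convex polytopes to convex polytopes. If so, the propagated polytope would be the true output set, and counting linear regions would bound its size. The assertion is false (§3), and the revised paper proves incompleteness instead (Mao et al., 2026). Each hull therefore adds unreachable points, which later layers bend and combine into further vertices. This leads to a question about size:

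*At a fixed width, how many constraints can the propagated polytope have?*

**This work: three growth regimes** The answer is linear in the depth at width two, exponential at width three, and doubly exponential from width four on (Theorem 1). For example, there is a network of width 4 and depth 67 whose true output is a planar path with at most $2^{67}$ segments, but whose relaxed output is a polygon with more than $2^{512}$ edges. At width 12, doubly exponential growth occurs even with parameters from a fixed finite set (Theorem 7).

Asking for a single bound does not make narrow networks easy. At width three, deciding the sign of the relaxed bound is PSPACE-complete (Theorem 8). Proving a bound layer by layer can require exponentially many constraints, however they are chosen (Theorem 9).

## 2 Related Work

**Convex Relaxation Theories.** Baader et al. (2024) show that single-neuron relaxations cannot precisely express the maximum of two numbers. Mao et al. (2026), the closest work to ours, show that the optimal layer-wise relaxation can have arbitrarily large error. These results concern precision. On size, Anderson et al. (2020) show that the hull of one neuron's graph over a box can have exponentially many facets in the input dimension. Our dimension is fixed, and the growth comes from depth. Bournez et al. (2026a; 2026b) study exact verification of narrow networks and their iterates. We know of no earlier classification by width of the size of their relaxations.

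**Polyhedral Constructions.** Hull propagation is an instance of the polyhedral analysis of Cousot & Halbwachs (1978). We borrow several ideas. Refining a piecewise linear parabola with a sawtooth is familiar from Yarotsky (2017), and related deformations give polytopes with large shadows (Amenta & Ziegler, 1999). Obtaining a Minkowski sum as a slice of a convex hull is the Cayley trick (Huber et al., 2000). Theorem 7 applies repeated self-composition, in the spirit of Davenport & Heintz (1988), to a reflection relation (Ben-Tal & Nemirovski, 2001; Kaibel & Pashkovich, 2011). Our main new step squares the number of vertices, up to a constant factor, using six layers and never leaving $\mathbb R^4$.

## 3 Background

**Layer-wise Convex Hulls.** Let $\rho$ be the coordinate-wise ReLU, and let $f=W_{L+1}\circ\rho\circ W_L\circ\cdots\circ\rho\circ W_1$ with affine maps $W_\ell$. Its depth is $L$. Its width is the largest dimension of any layer, including input and output. For a box $X$, put
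$$K_0=X,\qquad K_\ell=\operatorname{conv}\rho(W_\ell(K_{\ell-1})),\qquad \mathbb M^o(f,X)=W_{L+1}(K_L).$$
At width at most $k$, this is $\mathbb M^o_k(f,X)$. A neuron of layer $\ell$ is *unstable* if its input takes both signs on $K_{\ell-1}$.

Projection commutes with convex hulls. Hence $K_\ell$ is also the projection onto layer $\ell$ of the feasible set of the optimal layer-wise relaxation. If each layer has at most one unstable neuron, the same holds for $\mathbb M_1$.

**Steps.** A *$k$-step* replaces a polytope $K$ by $\operatorname{conv}g(K)$, where $g$ is an affine function of $a_1,\dots,a_{k-1},\rho(c)$, and $a_1,\dots,a_{k-1},c$ are affine functions on $K$. We say that the $a_i$ are *carried*. In place of $\rho(c)$ we may use $\min(c,1)=1-\rho(1-c)$. A coordinate $a+|c|$ is obtained by carrying $a-c$ and adding $2\rho(c)$.

A $k$-step is one layer of width $k$ with at most one unstable neuron: the neuron $\rho(a_i+B)$ carries $a_i$ when $B$ is large enough. Interval arithmetic supplies a suitable $B$. Affine maps between steps are absorbed into the weights.

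**Polygons on a Parabola.** Let $\phi$ interpolate $t^2$ linearly between consecutive integers, and let $E=\{(t,y):y\ge\phi(t)\}$. The set $E$ is defined by
$$y-2\Gamma t+\Gamma^2\ge\tfrac14\qquad\text{for all }\Gamma\in\mathbb Z+\tfrac12. \tag{1}$$
For $t\in[i,i+1]$, the inequality with $\Gamma=i+\frac12$ implies the others.

To *substitute* $t\mapsto\alpha t+\beta$ means to apply the affine map
$$(t,y)\mapsto(\alpha t+\beta,\ \alpha^2y+2\alpha\beta t+\beta^2).$$
This multiplies $y-t^2$ by $\alpha^2$. It preserves $E$ when $\alpha=\pm1$ and $\beta\in\mathbb Z$.

We use *strict convexity* in the following form. If a convex combination with positive weights of points in $\{y\ge t^2\}$ lies on the parabola, then all these points coincide.

The *trace* of a polygon $K\subseteq E$ is $\{t:(t,t^2)\in K\}\subseteq\mathbb Z$. An *$N$-arc* is a polygon in $E\cap\{t\ge0\}$ whose trace contains $0,\dots,N$. For $N\ge2$ it has at least $N+1$ vertices and edges.

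**Numerical Illustration.** For $x\in[0,1]$, put $t=2x$ and apply the 2-step $t\mapsto(t,\,t+2\rho(t-1))$. The true image is the path through $(0,0),(1,1),(2,4)$, which is not convex. Its hull is a triangle and a 2-arc. Our constructions at widths two to four start from this triangle.

## 4 Three Growth Regimes under Multi-Neuron Relaxation

Let $F_k(L)$ be the largest number of facets of $\mathbb M^o(f,X)$ over all boxes $X$ and all networks $f$ of width at most $k$ and depth at most $L$.

**Theorem 1.** *We have*
$$F_2(L)=\Theta(L),\qquad F_3(L)=2^{\Theta(L)},\qquad F_k(L)=2^{2^{\Theta(L)}}\ \text{ for every fixed }k\ge4.$$
*The lower bounds hold with $X=[0,1]$, two outputs, and at most one unstable neuron per layer.*

*Proof.* Affine maps do not increase the number of vertices, and a polytope in $\mathbb R^k$ with $V$ vertices has at most $V^k$ facets. The upper bounds thus follow by iterating Lemma 2 below.

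At width two, one step can truncate a vertex. Choose affine coordinates $(a,c)$ in which that vertex is the origin, its edges run along $c=|a|$, and all other vertices have $c>1$. The step $(a,c)\mapsto(a,\max(c,1))$ maps $K$ onto $K\cap\{c\ge1\}$. Starting from the triangle, this gives $F_2(L)\ge L+2$.

At width three, Theorem 3 in §5 gives a $2^j$-arc at depth $3j-2$.

At width four, start from a 32-arc at depth 13. Given an $N$-arc with $N\ge32$, apply Theorem 6 in §6 with $n=\lfloor(N-2)/4\rfloor$. Six layers yield an $N'$-arc with
$$N'\ge2n^2\ge(N-5)^2/8\ge N^2/16.$$
We therefore obtain a $(16\cdot2^{2^j})$-arc at depth $13+6j$. □

For comparison, $f$ has at most $2^{kL}$ activation regions in $X$, each with at most $(kL+2k)^k$ vertices. So $\operatorname{conv}f(X)$ has only $2^{O(L)}$ facets at every fixed width.

**Lemma 2.** *Let $K\subset\mathbb R^k$ be the hull of $V$ points. Then $\operatorname{conv}\rho(K)$ has at most $2^kV^{k+1}$ vertices. It has at most $V+5$ if $k=2$, and at most $80V$ if $k=3$.*

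*Proof.* The map $\rho$ is affine on each closed orthant $O$, so it suffices to count the vertices of the polytopes $K\cap O$.

Let $z$ be such a vertex, and let $I$ index its zero coordinates. By Carathéodory's theorem, $z$ lies in the relative interior of a simplex $\Delta$ spanned by at most $k+1$ of the given points. It is the only point of $\operatorname{aff}\Delta$ whose coordinates in $I$ vanish, since otherwise it could move in two opposite directions within $K\cap O$. Thus $(\Delta,I)$ determines $z$, which proves the general bound.

For $k=2$, the point $z$ is a vertex of $K$, an endpoint of the intersection of $K$ with an axis, or the origin. For $k=3$, Euler's formula gives at most $2V$ facets of $K$. Each of the eight polytopes $K\cap O$ then has at most $2V+3$ facets and at most $4V+6$ vertices. □

## 5 Exponential Growth with Width Three

We use the third dimension to record parity. For $i\in\mathbb Z$ and $J\subseteq\mathbb Z$, define
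$$p_i=(i,\ i^2,\ i\bmod2),\qquad Z(J)=\operatorname{conv}\{(i,y,i\bmod 2):i\in J,\ y\ge i^2\}.$$
Let $\gamma\in\mathbb R$ and $\tau=\operatorname{dist}(\gamma,2\mathbb Z)$. Every $(s,y,\theta)\in Z(J)$ satisfies
$$y-2\gamma s+\gamma^2\ge\tau^2+(1-2\tau)\theta, \tag{2}$$
because $(i-\gamma)^2$ is at least $\tau^2$ for even $i$ and at least $(1-\tau)^2$ for odd $i$. On each segment $[p_i,p_{i+1}]$ we have
$$y=s^2+\theta(1-\theta). \tag{3}$$
The height above the parabola depends only on $\theta$. One correction in $\theta$ therefore creates new vertices on all these segments at once.

**Theorem 3 (Doubling).** *For $n\ge1$, three 3-steps turn a $2n$-arc into a $4n$-arc.*

*Proof.* By Lemma 4 below, two steps give a polytope $C\subseteq Z(\mathbb Z_{\ge0})$ containing $p_0,\dots,p_{2n}$. The third step carries $s$ and $4y-2\theta$ and outputs
$$T=2s,\qquad Y=4y-2\theta+2\rho(2\theta-1)=4y-2\min(\theta,1-\theta).$$
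For $\Gamma\in\mathbb Z+\frac12$, apply (2) with $\gamma=\Gamma/2$. Then $\tau\in\{\frac14,\frac34\}$, so
$$4y-2\Gamma T+\Gamma^2\ge\tfrac14+2\min(\theta,1-\theta).$$
This is (1) for $(T,Y)$, so the output lies in $E\cap\{T\ge0\}$. By (3), the points $p_i$ and the midpoints of the segments $[p_i,p_{i+1}]$ map to $(T,T^2)$ for $T=0,\dots,4n$. □

**Lemma 4 (Zigzag).** *Let $K$ be an $N$-arc, let $1\le n\le N/2$, and let $J=\{0,2,\dots,2n\}\cup\{1,3,5,\dots\}$. Two 3-steps turn $K$ into a polytope $C\subseteq Z(J)$ that contains $p_i$ for every $i\in J$ with $i\le2(N-n)$.*

*Proof.* Substitute $t\mapsto t-n$, apply Lemma 5 below with $a=\frac12$, and substitute $s\mapsto2s$. □

The next lemma cuts a polygon between $0$ and $1$ and places the two parts in parallel planes. Its main point is that the unreachable points created along the way stay above the piecewise linear parabola.

**Lemma 5 (Fold).** *Let $K\subseteq E\cap\{t\ge-n\}$ be a polygon with trace $S$, where $n\in\mathbb Z_{\ge0}$, and let $a>0$. Two 3-steps turn $K$ into a polytope $C$, with coordinates $(s,y,\theta)$, such that:*

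1. *$C$ lies in the hull of the points with $y\ge s^2$ that have either $\theta=0$ and $s\in\{0,\dots,n\}$, or $\theta=1$ and $s\in\{1-a,2-a,\dots\}$.*
2. *For $i\in S$, the polytope $C$ contains $(-i,i^2,0)$ if $i\le0$, and $(i-a,(i-a)^2,1)$ if $i\ge1$.*
3. *If $a>1$, every point of $C$ with $y=s^2$ is a convex combination of points from part 2 with the same $s$.*

*Proof.* The first step carries $t$ and $y$ and produces
$$K'=\operatorname{conv}\{(\rho(t),\rho(-t),y):(t,y)\in K\},$$
with coordinates $(u,w,y)$. The second carries $u+w$ and $y-2au$, computes $\theta=\min(u,1)$, and applies
$$g(u,w,y)=(u+w-a\theta,\ \ y-2au+a^2\theta,\ \ \theta).$$
Part 2 follows by evaluating these maps.

For part 1, let $H$ be the hull of the generators $(\rho(i),\rho(-i),y)$ with integers $i\ge-n$ and $y\ge i^2$. Since $\rho$ is affine between consecutive integers, $K'\subseteq H$. No generator has $0<u<1$. Hence a point of $H$ with $0<u<1$ lies strictly between points $z_0,z_1\in H$ with $u=0$ and $u=1$, and $g$ is affine on $[z_0,z_1]$. It therefore suffices to treat $u=0$ and $u\ge1$.

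If $u=0$, the point is a combination of generators with $i\le0$, and $g=(w,y,0)$ is as claimed. If $u\ge1$, then $g=(h,1)$ for the affine map $h=(u+w-a,\ y-2au+a^2)$. Writing $h(\rho(t),\rho(-t),y)=(s,y')$, we have
$$s=|t|-a,\qquad y'-s^2=y-t^2+2a\rho(-t). \tag{4}$$
So $h$ maps every generator, and hence all of $H$, into the image of $E$ under the substitution $t\mapsto t-a$. Moreover, $u\ge1$ implies $s\ge1-a$. This proves part 1.

For part 3, strict convexity reduces the claim to points $g(z)$ with $z\in K'$. Suppose that $g(z)=(s,s^2,\theta)$.

- If $u=0$, then $z$ comes from points of $K$ with $t\le0$. Thus $-s\in S$ and $-s\le0$.
- If $u\ge1$, write $z$ as a positive combination of images of points $(t,y)\in K$. One of these has $t\ge1$. Strict convexity and (4) give $y=t^2$ and $s=t-a$ for that point.
- If $0<u<1$, then $g(z_0)$ and $g(z_1)$ both lie over $(s,s^2)$. The former gives $s\ge0$. By (4) and strict convexity, every generator used in $z_1$ has $i=s+a$. Thus $1=u(z_1)=s+a>1$, a contradiction. □

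## 6 Doubly Exponential Growth with Width Four

Theorem 3 corrects (3) at one interior value of $\theta$. To square the vertex count, we need a correction that agrees with $\theta^2-\theta$ at many values. A few neurons cannot compute such a function, but the polytope already contains one, namely another part of its own parabola. The fourth dimension lets the hull add that part to the zigzag.

**Theorem 6 (Squaring).** *For $n\ge1$, six 4-steps turn a $(4n+2)$-arc into an $n(2n+1)$-arc.*

*Proof.* Put $m=2n+1$, $q=2n+2$ and $\omega=4n^2+1$.

*Steps 1 and 2.* Apply Lemma 4, substitute $s\mapsto s-m$, and replace $\theta$ by $1-\theta$. This gives a polytope
$$C\subseteq Z(J),\qquad J=\{-m,\dots,-1,0\}\cup\{2,4,6,\dots\},$$
which contains $p_i$ for all $i\in J$ with $i\le q+2n$.

*Step 3.* Apply $(s,y,\theta)\mapsto(r,y,\theta,v)=(s-\rho(s),y,\theta,\rho(s))$. The result lies in the hull $H$ of two types of generators:

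- (a) the points $(r,y,\theta,0)$ with $(r,y,\theta)\in Z(J)$ and $r\le0$;
- (b) the points $(0,y,0,i)$ with $i\ge2$ even and $y\ge i^2$.

Indeed, a point of $Z(J)$ with $s>0$ is a convex combination of a point of $Z(J)$ with $s=0$ and a point of $Z(\{2,4,\dots\})$, and the map is affine on $s\ge0$.

*Step 4.* Carry
$$r,\qquad y_1=y-\theta-2qv,\qquad \theta_1=\theta-2nv,$$
and compute $\lambda=\min(v/2,1)$. Let $D$ be the resulting polytope, written in the coordinates
$$T=\frac{\omega r}{4n},\qquad Y=\frac\omega4(y_1+q^2\lambda),\qquad \xi=\theta_1+2nq\lambda,\qquad \eta=\omega\lambda-1.$$
Since $-m\le r\le0$, we have $-nm-1\le T\le0$ on $D$.

*Points of $D$.* Let $s\in[-m,0]$ be a multiple of $1/n$. The path $p_{-m},\dots,p_0$ contains a point $(s,y,j/n)$ with $j\in\{0,\dots,n\}$. By (3), $y-j/n=s^2-j^2/n^2$. This point and $p_{q+2j}$ lie in $C$, and their images in $D$ are
$$\Big(\frac{\omega s}{4n},\ \frac\omega4\Big(s^2-\frac{j^2}{n^2}\Big),\ \frac jn,\ -1\Big)\qquad\text{and}\qquad(0,\ \omega j^2,\ -4nj,\ 4n^2).$$
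Their combination with weights $4n^2/\omega$ and $1/\omega$ is $(ns,n^2s^2,0,0)$. Therefore
$$(T,T^2,0,0)\in D\qquad\text{for }T=-nm,\dots,0. \tag{5}$$

*Inequalities for $D$.* Fix $\Gamma\in(\mathbb Z+\frac12)\cap[-nm-1,0]$. Put $\gamma=\Gamma/n$, $\tau=\operatorname{dist}(\gamma,2\mathbb Z)$ and $b=q+2n\tau$. Then $|\gamma|\le q$. Since $2n\tau=\operatorname{dist}(2\Gamma,4n\mathbb Z)$ is odd, $b$ is an odd integer with $b\ge q+1$. Consider
$$G=y_1-2\gamma r+2\tau\theta_1=y-2\gamma r-(1-2\tau)\theta-2bv.$$
On generators of type (a), inequality (2) gives $G\ge\tau^2-\gamma^2$. On generators of type (b), parity gives $G\ge(i-b)^2-b^2\ge1-b^2$. Since $1-b^2\le-q^2\le\tau^2-\gamma^2$, the bound $G\ge1-b^2$ holds on all of $H$.

A point of $H$ with $0<v<2$ lies between points of $H$ with $v=0$ and $v=2$, with weights $1-\lambda$ and $\lambda$. Hence
$$G\ge(1-\lambda)(\tau^2-\gamma^2)+\lambda(1-b^2) \tag{6}$$
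throughout $H$. This inequality is affine in $(r,y_1,\theta_1,\lambda)$, so it holds on $D$.

When $\xi=\eta=0$, we have $\lambda=1/\omega$, $\theta_1=-2nq/\omega$ and $y_1=(4Y-q^2)/\omega$. Multiplying (6) by $\omega$ then gives
$$4Y-q^2-8\Gamma T-4nq\tau\ \ge\ 4n^2\tau^2-4\Gamma^2+1-(q+2n\tau)^2,$$
which simplifies to (1) for $(T,Y)$. For general $\xi$ and $\eta$, inequality (6) therefore has the form
$$Y+\mu_\Gamma\xi+\nu_\Gamma\eta-2\Gamma T+\Gamma^2\ge\tfrac14 \tag{7}$$
with constants $\mu_\Gamma$ and $\nu_\Gamma$.

*Steps 5 and 6.* Choose $M\ge|\mu_\Gamma|,|\nu_\Gamma|$ for all of the finitely many $\Gamma$ above. Apply
$$(T,Y,\xi,\eta)\mapsto(T,\ Y+M|\xi|,\ \eta),\qquad\text{and then}\qquad(T,Y,\eta)\mapsto(T,\ Y+M|\eta|).$$
After the first map, (7) holds without its $\xi$-term, and so it holds on the hull. After the second, it holds without either extra term. The final polygon thus lies in $E\cap\{T\le0\}$. By (5), its trace contains $-nm,\dots,0$. Substituting $T\mapsto-T$ completes the proof. □

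The weights in Theorem 6 grow with $n$, so iterating it produces weights with exponentially many digits. A larger constant width avoids this.

**Theorem 7 (Fixed Parameters).** *There is a finite set of rationals with the following property. For every $j$, there is a network $f$ of width 12 and depth $O(j)$, with all weights and biases in this set and at most one unstable neuron per layer, such that $\mathbb M^o(f,[0,1]^5)$ has more than $2^{2^j}$ facets.*

*Proof.* Let $\Pi_n=\operatorname{conv}\{(t,t(1-t)):t=0,\frac1n,\dots,1\}$, and consider the relation
$$R=\{(t,y,t',y')\in[0,1]^4:\ t/2\le t'\le1-t/2,\ \ y'=(t+y)/4\}.$$
The image of a convex set under $R$ is the hull of its two affine images with $t'=t/2$ and $t'=1-t/2$. Both affine maps preserve the curve $y=t(1-t)$, so $R(\Pi_n)=\Pi_{2n}$. We will compose $R$ with itself $2^j$ times in $j$ rounds.

A polytope with coordinates $(x,\sigma,\pi)$ and $\pi\ge0$ *stores* $P$ if its face $\pi=0$ equals $P\times[0,1]$. Suppose that a step adds a nonnegative function to $\pi$. The new face $\pi=0$ is then the hull of the points of the old face where that function vanishes. In particular, adding $\rho(c)$ or $|c|$ imposes $c\le0$ or $c=0$ on the face. Starting from $[0,1]^5$, we can thus store $R$ in a constant number of steps.

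Given a stored relation $P\subseteq[0,1]^4$, one round does the following.

1. Append $b=|\sigma-\frac12|$. The face becomes the product of $P$ with a triangle containing $[\frac14,\frac34]\times[\frac14,\frac12]$. Rescale this rectangle to $[0,1]^2$, and clip $\sigma$ and $b$ to $[0,1]$. The face is now $P\times[0,1]^2$, and $0\le b\le1$ on the whole polytope.
2. Append $x'_i=\rho(x_i+b-1)$ for $i=1,\dots,4$, one at a time. On the face $\pi=b=0$ this gives $x'=0$. On the face $\pi=0$, $b=1$ it gives $x'=x$.
3. Add $\min(b,1-b)$ to $\pi$, so that the face $\pi=0$ becomes the hull of these two faces. Then impose $b=\frac12$. In the coordinates $(2x-2x',\,2x')$, we now store $P\times P$.
4. Impose equality of the output of the first factor and the input of the second. Drop these coordinates and $b$. We now store $P\circ P$.
5. Clip every coordinate to $[0,1]$. This leaves the face $\pi=0$ unchanged.

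At most 11 coordinates are present at any time, so all steps are 12-steps. Because of the clipping, all rounds can use the same weights and biases.

After $j$ rounds we store $R^{2^j}$. Impose $y=0$, which restricts the input of the relation to $\Pi_1$, and output $(t',y',\pi)$. The output polytope has $\Pi_{2^{2^j}}$ as a face, so it has more than $2^{2^j}$ facets. □

## 7 Case Study: A Single Bound at Width Three

A verifier needs only one bound and might hope to avoid constructing the polytope. We show that this does not remove the difficulty.

**Theorem 8.** *Given a rational network $f$ of width at most three with one output, and a rational box $X$, deciding whether $\min\mathbb M^o(f,X)>0$ is PSPACE-complete. Hardness holds with $X=[0,1]$ and at most one unstable neuron per layer.*

*Proof.* **Membership.** Represent each $K_\ell$ by its list of vertices, written as unreduced fractions. To process a layer, apply $W_\ell$ and enumerate the pairs $(\Delta,I)$ from Lemma 2. Keep those that determine a point of $\Delta$, and apply $\rho$ to these points. Discard duplicates, and then discard every point lying in the hull of at most four others.

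Each coordinate and each test uses a constant number of integer additions, multiplications and comparisons. A layer is therefore processed in space logarithmic in the length of its input. By Lemma 2, the lists have $2^{O(L)}$ entries. Bit lengths grow by at most a constant factor per layer, apart from the contribution of the weights. So every list has at most exponential length. Composing the $L$ procedures, and recomputing intermediate bits on demand, takes polynomial space.

**Hardness.** We reduce from the truth of quantified 3-CNF formulas, which is PSPACE-complete (Stockmeyer & Meyer, 1973). Let the formula have $n\ge3$ variables, and put $N=2^n$. Identify assignments with the binary expansions of $0,\dots,N-1$, with the innermost variable as the leading bit.

We maintain a polygon in $E$ with trace $S\subseteq\{0,\dots,N-1\}$. Each of the following operations takes a constant number of 3-steps. Lemma 5 and strict convexity determine its exact effect on $S$.

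*Deletion.* The step $(t,y)\mapsto(t,\,y+\rho(t-c))$ removes the elements of $S$ above $c$.

*Reversal.* Let $c\le e$ be integers, with no element of $S$ above $e$. Substitute $t\mapsto t-c+1$, fold with $a=e-c+2$, drop $\theta$, and substitute $s\mapsto c-1-s$. This fixes each $i<c$ and sends each $i\ge c$ to $c+e-i$, so it reverses a suffix. Three reversals move any block $U$ to the end:
$$UV\to UV^{\rm rev}\to VU^{\rm rev}\to VU.$$
We can therefore permute the eight blocks determined by the three leading bits.

*Rotation.* Reverse $\{N/2,\dots,N\}$ and substitute $t\mapsto t-N/2+1$. Then fold with a parameter $a>1$ and substitute $s\mapsto N/2-1-s$. For $0\le i<N/2$, this sends $i$ to $(s,\theta)=(i,0)$, and $N/2+i$ to $(i+a-2,\,1)$. Take $a=\frac52$, drop $\theta$, and substitute $s\mapsto2s$. Then $i\mapsto2i$ and $N/2+i\mapsto2i+1$, which rotates the bits.

*Quantification.* Use the same fold with $a=2$. The two halves $S_0,S_1\subseteq\{0,\dots,N/2-1\}$ of the trace now lie at $\theta=0$ and $\theta=1$. Dropping $\theta$ gives the trace $S_0\cup S_1$. Applying $(s,y,\theta)\mapsto(s,\,y+|\theta-\frac12|)$ instead gives $S_0\cap S_1$. This eliminates the leading bit existentially or universally, and halves $N$.

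Theorem 3 and one deletion produce the trace $\{0,\dots,N-1\}$. Rotations and swaps of the two leading bits realize any permutation of the variables in $O(n^3)$ operations. For each clause, bring its variables to the front, move the violating blocks to the end, delete them, and undo both permutations. The trace now consists of the satisfying assignments.

Eliminate all quantifiers and output $y$. On $E$ we have $y\ge0$, with equality only at $(0,0)$. The relaxed minimum is thus positive exactly when the formula is false. There are polynomially many steps, each with $O(n)$-bit coefficients, so the biases supplied by interval arithmetic have polynomial length. Since PSPACE is closed under complement, hardness follows. □

Deciding $\min f(X)>0$ is in coNP at every width (Sälzer & Lange, 2021). Unless NP = PSPACE, the relaxation at width three is therefore strictly harder than the problem it relaxes.

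Mao et al. (2024) propose *constraint mining*, which generates constraints one at a time and may stop before the hull is complete. For the output-only relaxation, we can quantify the best possible outcome. A *certificate* is a sequence of polyhedra $Q_0\supseteq X$ and $Q_\ell\supseteq\rho(W_\ell(Q_{\ell-1}))$. It proves the bound $\beta$ if $W_{L+1}\ge\beta$ on $Q_L$. Its size is the total number of inequalities.

**Theorem 9.** *At every fixed width, the bound $\min\mathbb M^o(f,X)$ has a certificate of size $2^{O(L)}$. At width three, there are networks with $\min\mathbb M^o(f,[0,1])\ge0$ for which every certificate of the bound $-1$ has size $2^{\Omega(L)}$.*

*Proof.* For the first claim, work backwards from the output inequality. Given an inequality valid on $K_\ell$, the points $z$ for which $\rho(W_\ell(z))$ violates it form a union of at most $2^k$ convex sets, one per activation pattern. Each is disjoint from $K_{\ell-1}$. By Helly's theorem, each is already excluded by at most $k$ of the inequalities defining $K_{\ell-1}$. The number of inequalities thus grows by a factor of at most $k2^k$ per layer.

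For the second claim, build an $N$-arc with $N=2^j$ by Theorem 3. For $i=j-1,\dots,0$, substitute $t\mapsto t-2^i$ and apply the 3-step $(t,y)\mapsto(|t|,y)$. Finally, output $y-t$. The depth is $O(j)$. All appended maps send $E$ into $E$, where $y-t\ge0$, so the relaxed minimum is nonnegative.

These maps also preserve $y-\phi(t)$, and together they send $t\in[0,N]$ into $[0,1]$. With large enough biases, the appended layers thus compute $y-\phi(t)$ on $[0,N]\times[-2,N^2]$.

Consider a certificate of the bound $-1$. Let $Q$ be the image in the $(t,y)$-plane of its polyhedron at the layer that produces the arc. Then $Q$ contains the arc. It has no point with $0\le t\le N$ and $y<\phi(t)-1$, since by convexity it would then have one with $y\ge-2$, where the output is below $-1$.

The lower boundary of $Q$ over $[0,N]$ therefore lies between $t^2-1$ and $t^2+\frac14$. An affine piece over an interval of length $\delta$ must satisfy $\delta^2/4\le5/4$, so there are at least $N/3$ pieces. By Fourier–Motzkin elimination, a planar image of a polyhedron in $\mathbb R^3$ with $m$ inequalities needs at most $m^2$ inequalities. Hence $m\ge\sqrt{N/3}$. □

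## 8 Discussion

**Consequences for Verifiers.** Bounding the width and the number of unstable neurons per layer does not make the optimal relaxation tractable. From width four on, ideal constraint mining saves one exponential over the full hull, but another exponential remains. A layer with one unstable neuron is an affine assignment followed by one conditional. The lower bounds therefore also apply to polyhedral analysis of loop-free programs with simultaneous affine assignments.

**Limitations.** These are worst-case results and say nothing about typical trained networks. We do not know the least width at which parameters of polynomial bit length allow doubly exponential growth; it lies between 4 and 12. At width two, the algorithm in Theorem 8 uses polynomially many arithmetic operations, but we claim no polynomial bound on its bit complexity.

## 9 Conclusion

We determined the worst-case growth of the layer-wise convex hull at every fixed width of at least two. It is linear at width two, exponential at width three, and doubly exponential from width four on. The last regime is created by the relaxation itself, which reuses unreachable points from earlier hulls to multiply its vertices. Already at width three, the same effect makes evaluating the relaxation PSPACE-complete.
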